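# Convex penalization in the double sparse model: the sharp sample size for exact recovery and an optimal penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations convex penalized least squares needs to recover the support of a double sparse vector from a Gaussian design. Suppose that there are $m$ groups of size $d$, at most $s$ active groups, and at most $ss_0$ nonzero coefficients, each of magnitude at least $a$. Up to a factor $1+o(1)$, the required sample size is
$$2s\log(m/s)+2ss_0\log(sd)+\sigma^2\kappa^2/a^2,$$
where $\sigma$ is the noise level and $\kappa$ is explicit. Below this threshold, every fixed convex penalty fails on some signal with probability tending to one. Above it, a group-wise reverse Huber norm succeeds uniformly. We also find the sharp threshold of the optimally tuned sparse group Lasso, which is larger by a factor that can approach two. In some regimes, all convex penalties need a factor $\log(md)$ more observations than double sparse iterative hard thresholding.

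**Key words:** Convex penalty, Double sparse, Exact recovery, Sharp threshold, Sparse group Lasso

## 1 Introduction

Suppose that we observe
$$Y=X\beta^*+\sigma\xi\in\mathbb R^n, \tag{1}$$
where $\sigma>0$ and all entries of $X\in\mathbb R^{n\times p}$ and $\xi$ are independent standard normal variables. The $p=md$ coordinates are split into known groups $G_1,\dots,G_m$ of size $d$. As in Liu et al. [2025], the parameter spaces are
$$\Theta(s,s_0)=\big\{\beta:\ \#\{j:\beta_{G_j}\ne0\}\le s,\ \|\beta\|_0\le ss_0\big\},$$
$$\Theta_e(s,s_0,a)=\big\{\beta\in\Theta(s,s_0):\ |\beta_i|\ge a\text{ whenever }\beta_i\neq0\big\}.$$

By a *convex estimator* we mean a minimizer of
$$L_h(\beta)=\frac1{2n}\|Y-X\beta\|_2^2+h(\beta), \tag{2}$$
where $h:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The penalty may depend on $(n,m,d,s,s_0,a,\sigma)$, but not on the data. It need not be symmetric, separable or efficiently computable. Let $\mathcal R_h$ be the event that $L_h$ has a unique minimizer and that its support equals $\operatorname{supp}(\beta^*)$.

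Liu et al. [2025] proved exact recovery for a two-stage double sparse iterative hard thresholding (DSIHT) procedure. They present its guarantees as an advantage over convex methods, and they list exact recovery by the sparse group Lasso as unknown. This paper measures the advantage against all convex estimators at once.

### 1.1 Related work

**Double sparse model.** The usual convex method is the sparse group Lasso [Simon et al., 2013], with
$$h(\beta)=\lambda\|\beta\|_1+\gamma\sum_{j}\|\beta_{G_j}\|_2. \tag{3}$$
Cai et al. [2022] studied its noiseless recovery, estimation error and debiased inference. Li et al. [2023] proved its minimax optimality for estimation. Zhang et al. [2024] developed DSIHT, and Zhang et al. [2026] obtained selection consistency for a combinatorial criterion under correlated designs.

For Gaussian designs, Theorem 2 and Appendix A.6 of Liu et al. [2025] give exact recovery by two-stage DSIHT when $n\gtrsim s\log(em/s)+ss_0\log(ed/s_0)$ and
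$$\min_{i:\beta_i^*\ne0}|\beta_i^*|\ge C\sigma\sqrt{\frac{s_0^{-1}\log m+\log(sd)}n},\qquad 
\min_{j:\beta^*_{G_j}\ne0}\|\beta^*_{G_j}\|_2\ge C\sigma\sqrt{\frac{\log m+s_0\log(sd)}n}. \tag{4}$$

**Support recovery.** For $k$-sparse vectors, Wainwright [2009] found the threshold $2k\log(p-k)$ of the Lasso. Thresholds for particular multi-task penalties were obtained by Obozinski et al. [2011], Negahban and Wainwright [2011], and Jalali et al. [2013]. In the sequence model, Butucea et al. [2018] identified the signal boundary $\sqrt{2\log(p-k)}+\sqrt{2\log k}$. Ndaoud [2020] developed sharp guarantees for hard thresholding in regression.

**Limits of convexity.** Oymak et al. [2015] bounded what combinations of norms can achieve in noiseless recovery. Bellec [2018] and Celentano and Montanari [2022] proved lower bounds on prediction and estimation error for broad classes of convex penalties. These results do not give a threshold for exact support recovery in noise.

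This leads to the following questions.

> How many observations does the best convex estimator need for exact recovery in the double sparse model? Is the sparse group Lasso that estimator?

### 1.2 Main contribution

Put
$$\ell_e=\sqrt{2\log(sd)},\qquad \ell_g=\sqrt{2\log(md)},$$
$$\kappa_e=\ell_e+\sqrt{2\log(ss_0)},\qquad \kappa_g=\ell_g+\sqrt{2\log s},\qquad \kappa=\max(\kappa_e,\kappa_g).$$
The answers involve three sample sizes:
$$n_{\rm cvx}=2s\log(m/s)+2ss_0\log(sd),\qquad n_{\rm sg}=s\{\ell_g+(\sqrt{s_0}-1)\ell_e\}^2,\qquad n_{\rm sig}=\frac{\sigma^2\kappa^2}{a^2}.$$

1. We prove that $n_{\rm cvx}+n_{\rm sig}$ is the sharp threshold for exact recovery on $\Theta_e(s,s_0,a)$ over all convex penalties, at every signal-to-noise ratio. It is attained by a norm whose proximal map requires only a sort within each group.

2. We prove that the optimally tuned sparse group Lasso has the sharp threshold $n_{\rm sg}+n_{\rm sig}$. It therefore achieves exact recovery, but is in general not the best convex estimator.

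**Table 1.** Sample sizes for exact recovery under a Gaussian design.

| Method | Sample size | Reference |
|---|---|---|
| Two-stage DSIHT | $O\{s\log(em/s)+ss_0\log(ed/s_0)\}$ under (4) | Liu et al. [2025] |
| Best convex penalty | $n_{\rm cvx}+n_{\rm sig}$, sharp | Theorems 1 and 2 |
| Best sparse group Lasso | $n_{\rm sg}+n_{\rm sig}$, sharp | Theorems 1 and 3 |

The main difficulty is the lower bound, where nothing is known about $h$ except convexity. We handle it by moving coefficients to empty positions and comparing the optimal values of the resulting problems.

### 1.3 Organization

Section 2 introduces the penalty and gives the upper bounds. Section 3 gives the matching lower bounds. Section 4 compares the thresholds numerically, and Section 5 discusses their scope. All proofs are in Appendices A–C.

### 1.4 Notations and preliminaries

Throughout, $s_0$ is an integer, and limits are taken along arbitrary sequences of parameters satisfying
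$$s\to\infty,\qquad s\le m/2,\qquad 1\le s_0\le d/2,\qquad n>ss_0. \tag{5}$$
"With high probability" means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_T$ for the orthogonal projection onto the span of the columns $X_T$.

For $t\ge0$, define
$$f_{\rm sg}(t)=\{\ell_g+(\sqrt t-1)\ell_e\}^2,\qquad f_{\rm rh}(t)=\ell_g^2+(t-1)\ell_e^2.$$
Both functions are nonnegative, increasing and concave, and $f_{\rm rh}\le f_{\rm sg}$ on $[1,\infty)$. We have $n_{\rm sg}=sf_{\rm sg}(s_0)$ and $n_{\rm cvx}=sf_{\rm rh}(s_0)$. Since $n_{\rm cvx}\ge\max(s\ell_g^2,ss_0\ell_e^2)$ and $\kappa\le2\ell_g$,
$$ss_0=o(n_{\rm cvx}),\qquad \kappa^2=o(n_{\rm cvx}). \tag{6}$$

We use three standard facts.

- **(F1)** For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [Vershynin, 2010, Corollary 5.35].
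- **(F2)** As $N\to\infty$, any $N$ standard normal variables are all at most $\sqrt{2\log N}$ in absolute value with high probability. If they are independent, their maximum exceeds $(1-\eta)\sqrt{2\log N}$ with high probability, for each fixed $\eta>0$.
- **(F3)** Fix the design and a convex penalty. If (2) has minimizers for two responses $y,y'$, then the fitted vectors are within distance $\|y-y'\|$ of each other, and so are the residuals. This follows from monotonicity of $\partial h$.

## 2 The reverse Huber penalty and exact recovery

### 2.1 Two penalties

Given $\lambda,\gamma>0$, consider the convex bodies
$$D_{\rm sg}=\Big\{x\in\mathbb R^d:\sum_i(|x_i|-\lambda)_+^2\le\gamma^2\Big\},\qquad
D_{\rm rh}=\Big\{x\in\mathbb R^d:\sum_i(x_i^2-\lambda^2)_+\le\gamma^2\Big\}.$$
Either body $D$ defines a norm and a penalty:
$$\Omega(u)=\max_{x\in D}\langle x,u\rangle,\qquad h(\beta)=\sum_{j=1}^m\Omega(\beta_{G_j}).$$
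The body $D_{\rm sg}$ gives the sparse group Lasso (3). For $D_{\rm rh}$, Lagrange duality gives
$$\Omega_{\rm rh}(u)=\inf_{t>0}\Big\{\frac{\gamma^2t}2+\sum_i t\,\psi(u_i/t)\Big\},\qquad
\psi(z)=\begin{cases}\lambda|z|,&|z|\le\lambda,\\ (z^2+\lambda^2)/2,&|z|>\lambda.\end{cases}$$

This norm is known. It is the reverse Huber penalty with concomitant scale of Owen [2007], used here with one scale per group. The resulting $h$ is also the $\ell_2$ relaxation, in the sense of Obozinski and Bach [2012], of the set function that charges $\gamma^2$ per group and $\lambda^2$ per element. Our contribution concerns its calibration and optimality.

**Remark 1 (Computation).** The proximal map of $\Omega_{\rm rh}$ is the identity minus the projection onto $D_{\rm rh}$. It vanishes on $D_{\rm rh}$. At any other point $y$, its coordinates are
$$\operatorname{sgn}(y_i)\big(|y_i|-\max\{\lambda,c|y_i|\}\big)_+,\qquad\text{where }c\in(0,1)\text{ solves }\sum_i(c^2y_i^2-\lambda^2)_+=\gamma^2.$$
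One sort finds $c$. Each coordinate receives the larger of an element-wise and a group-wise shrinkage, whereas the sparse group Lasso applies both.

For a scale $\nu>0$, we use the tuning
$$\lambda=\nu\ell_e,\qquad \gamma_{\rm sg}=\nu(\ell_g-\ell_e),\qquad \gamma_{\rm rh}=\nu\sqrt{\ell_g^2-\ell_e^2}=\nu\sqrt{2\log(m/s)}. \tag{7}$$
In the rest of this section, $(D,h,f)$ denotes either of the two triples. Directly from the definitions,
$$\|x_A\|^2\le\nu^2f(|A|)\qquad\text{for all }x\in D,\ A\subseteq[d]. \tag{8}$$

### 2.2 Sufficient sample sizes

We begin with a guarantee for individual signals.

**Proposition 2.1 (Recovery of a given signal).** *Fix $\eta>0$, use the tuning (7), and assume*
$$n\ge(1+\eta)\{sf(s_0)+\sigma^2/\nu^2\}.$$
*Then $\mathbf P(\mathcal R_h)\to1$ uniformly over all $\beta^*\in\Theta(s,s_0)$ with the following two properties.*

1. *Every nonzero coefficient has magnitude at least $(1+\eta)\nu\kappa_e$.*
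2. *Every active group $G_j$ contains a nonempty set $A_j\subseteq\operatorname{supp}(\beta^*)$ with*
$$\|\beta^*_{A_j}\|\ge(1+\eta)\nu\Big\{\sqrt{f(|A_j|)}+\sqrt{2\log s}\Big\}.$$

**Theorem 1 (Exact support recovery).** *Fix $\varepsilon>0$. If $n\ge(1+\varepsilon)(n_{\rm cvx}+n_{\rm sig})$, there is a choice of $\nu$, not depending on $a$, for which the reverse Huber penalty satisfies*
$$\inf_{\beta^*\in\Theta_e(s,s_0,a)}\mathbf P(\mathcal R_h)\to1.$$
*The same holds for the sparse group Lasso if $n\ge(1+\varepsilon)(n_{\rm sg}+n_{\rm sig})$.*

The space $\Theta_e$ allows a group to consist of one coefficient of size $a$, which is why $\kappa$ involves $\log p$. A group-wise signal condition permits smaller coefficients.

**Corollary 1 (Two signal conditions).** *Let $n\ge2sf(s_0)$ and $\nu=2\sigma/\sqrt n$. Then $\mathbf P(\mathcal R_h)\to1$ uniformly over all $\beta^*\in\Theta(s,s_0)$ satisfying*
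$$\min_{i:\beta_i^*\neq0}|\beta_i^*|\ge8\sigma\sqrt{\frac{\log(sd)}n},\qquad \min_{j:\beta^*_{G_j}\ne0}\|\beta^*_{G_j}\|\ge8\sigma\sqrt{\frac{\log p}n}.$$

**Remark 2 (Comparison with earlier signal conditions).** Conditions (4) with $C\ge8$ imply those of Corollary 1. Thus the sparse group Lasso achieves exact recovery under (4) once $n\ge2n_{\rm sg}$. The weaker conditions of the corollary do not conflict with the lower bounds of Liu et al. [2025], which impose the two signal restrictions on separate parameter spaces.

## 3 Lower bounds for convex estimators

### 3.1 How convexity affects recovery

**Theorem 2 (Necessity for every convex penalty).** *Fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)(n_{\rm cvx}+n_{\rm sig})$, then*
$$\sup_h\ \inf_{\beta^*\in\Theta_e(s,s_0,a)}\mathbf P(\mathcal R_h)\to0,$$
*where the supremum is over all proper closed convex functions on $\mathbb R^p$.*

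**Remark 3 (Interpretation of the threshold).** Let $r$ be the residual of the estimator. The squared inner products of $r/\|r\|$ with the active columns and with $\xi$ add up to at most about $n$. The proof shows that exact recovery forces three contributions to this sum:

- The dominant coefficient of a typical active group contributes at least $2\log p$.
- A typical further coefficient contributes at least $2\log(sd)$.
- The noise vector contributes at least $\sigma^2\kappa^2/a^2$.

The first two give $2s\log p+2s(s_0-1)\log(sd)=n_{\rm cvx}$. This is why the structural term and the signal term add.

**Remark 4 (Separation from hard thresholding).** Take $m=s^2$, $s_0=\lceil\log s\rceil$ and $d=2s_0$. Let $a$ be large enough that (4) holds throughout $\Theta_e$. By the result quoted in Section 1.1, two-stage DSIHT succeeds with $O(ss_0)$ observations. By Theorem 2, every convex estimator needs at least $(2-o(1))ss_0\log s$, however large $a$ is. The gap has order $\log p$, although the support has size only $p^{1/2+o(1)}$.

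### 3.2 How adding two norms affects recovery

**Theorem 3 (Necessity for the sparse group Lasso).** *Fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)(n_{\rm sg}+n_{\rm sig})$, then, with $h$ as in (3),*
$$\sup_{\lambda,\gamma\ge0}\ \inf_{\beta^*\in\Theta_e(s,s_0,a)}\mathbf P(\mathcal R_h)\to0.$$

**Remark 5 (Size of the loss).** We have
$$n_{\rm sg}-n_{\rm cvx}=2s(\sqrt{s_0}-1)\ell_e(\ell_g-\ell_e).$$
The excess comes from groups whose nonzero coefficients are equal, where the subgradients of the two norms in (3) are parallel. With $x=\ell_g-\ell_e$,
$$f_{\rm sg}(s_0)=(x+\sqrt{s_0}\,\ell_e)^2\le2(x^2+s_0\ell_e^2)\le2f_{\rm rh}(s_0).$$
Hence $n_{\rm sg}/n_{\rm cvx}\le2$. The ratio tends to 2 when $s_0\to\infty$ and $\log p\sim s_0\log(sd)$.

## 4 Numerical comparison

Table 2 evaluates the asymptotic formulas for strong signals when $p=(sd)^c$. It is not a simulation. The last column is the Lasso threshold of Wainwright [2009].

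**Table 2.** Thresholds in units of $2s\log(sd)$.

| $(s_0,c)$ | Best convex penalty: $c+s_0-1$ | Sparse group Lasso: $(\sqrt c+\sqrt{s_0}-1)^2$ | Lasso: $cs_0$ |
|---|---|---|---|
| $(4,4)$ | 7 | 9 | 16 |
| $(9,4)$ | 12 | 16 | 36 |
| $(9,9)$ | 17 | 25 | 81 |
| $(100,100)$ | 199 | 361 | 10000 |

## 5 Conclusion and discussion

For exact recovery in the double sparse model with a Gaussian design, convex penalized least squares has the sharp threshold $n_{\rm cvx}+n_{\rm sig}$. The group-wise reverse Huber norm attains it, while the sparse group Lasso can need up to twice as many observations.

The lower bounds concern the minimizer of (2) for a penalty fixed in advance. They do not cover data-driven tuning, adaptive weights or subsequent thresholding. Their proofs use coefficients of very different sizes, as $\Theta_e$ permits, so the constants may change if the dynamic range is restricted. Correlated designs and hierarchies with more than two levels remain open.

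## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

Cai, T. T., Zhang, A. R., and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68, 5975–6002.

Celentano, M., and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Jalali, A., Ravikumar, P., and Sanghavi, S. (2013). A dirty model for multiple sparse regression. *IEEE Trans. Inform. Theory* 59.

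Li, Z., Zhang, Y., and Yin, J. (2023). Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548.

Liu, S., Li, Z., Zhang, Y., and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Negahban, S., and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Trans. Inform. Theory* 57.

Obozinski, G., and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39.

Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemp. Math.* 443.

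Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61.

Simon, N., Friedman, J., Hastie, T., and Tibshirani, R. (2013). A sparse-group lasso. *J. Comput. Graph. Statist.* 22, 231–245.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Zhang, Y., Li, Z., Liu, S., and Yin, J. (2024). A minimax optimal approach to high-dimensional double sparse linear regression. *J. Mach. Learn. Res.* 25(369), 1–66.

Zhang, Y., Liu, W., and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

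## Appendix A. Proof of the upper bounds

### A.1 Some preliminaries

Let $h$ be any proper closed convex function and let $|S|<n$. Almost surely, $X_S$ is injective and $Y$ lies outside its range. Then $L_h$ has a unique minimizer $\hat\beta^S$ among vectors supported in $S$, unless $h$ is infinite on all such vectors. In that case set $\hat\beta^S=0$. Define
$$r=Y-X\hat\beta^S\ne0,\qquad v=\|r\|/n,\qquad g=X^\top r/\|r\|. \tag{9}$$
Here $r$, $v$ and $g_S$ depend only on $(X_S,Y)$. The next two lemmas are proved in Appendix C.

**Lemma 1.** *There is a convex set $K\subseteq\mathbb R^{S^c}$, determined by $(X_S,Y)$, such that some minimizer of $L_h$ has support $S$ if and only if $g_{S^c}\in K$. If $g_{S^c}\in\operatorname{int}K$, the minimizer is unique.*

From now on $S=\operatorname{supp}(\beta^*)$. Given $(X_S,\xi)$, the vector $g_{S^c}$ is standard normal. The boundary of a convex set has Lebesgue measure zero, so up to null sets
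$$\mathcal R_h=\{g_{S^c}\in K\}=\{g_{S^c}\in\operatorname{int}K\}. \tag{10}$$

**Lemma 2.** *Fix $c\in(0,1)$ and let $z\sim N(0,I_d)$. Under the tuning (7), $\mathbf P(c\nu z\notin D)=o(1/m)$ for both choices of $D$.*

### A.2 Proof of Proposition 2.1

We combine the primal-dual witness method of Wainwright [2009] with a leave-out argument in the spirit of El Karoui et al. [2013].

By (6) and (F1), there is $\delta\to0$ such that, with high probability,
$$\sigma_{\min}^2(X_S)\ge(1-\delta)n,\qquad \|\xi\|^2\le(1+\delta)n. \tag{11}$$
For $T\subseteq S$, let $R_T(y)$ be the residual of the problem with response $y$, restricted to vectors supported in $T$. Let $u$ be its solution and put $w=X^\top R_T(y)/n$.

The body $D$ is preserved by setting coordinates to zero. The optimality condition therefore says that, for each $j$, the vector $w_{T\cap G_j}$ padded with zeros lies in $D$ and maximizes $\langle\cdot,u_{G_j}\rangle$ over $D$.

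**Step 1 (Size of the residuals).** By (8), and since $f$ is nonnegative, increasing and concave,
$$\|w_T\|^2\le\nu^2\sum_{j:\,T\cap G_j\neq\emptyset}f(|T\cap G_j|)\le\nu^2sf(s_0).$$
Put $r_T=R_T(X_T\beta_T^*+\sigma\xi)$, so that $r_S=r$. On the event (11),
$$(I-P_T)r_T=\sigma(I-P_T)\xi,\qquad \|P_Tr_T\|^2\le\frac{\|X_T^\top r_T\|^2}{(1-\delta)n}.$$
Hence, for all large $s$ and simultaneously for all $T\subseteq S$,
$$\frac{\|r_T\|^2}{n^2}\le(1+o(1))\frac{\sigma^2+\nu^2sf(s_0)}n\le c^2\nu^2,\qquad c=(1+\eta/2)^{-1/2}<1. \tag{12}$$

**Step 2 (No active coordinate is lost).** For nonempty $A\subseteq S$, put $T=S\setminus A$ and $x=X_A\beta_A^*$. The vectors $x$ and $r_T$ are independent, so
$$\zeta_A=\frac{x^\top r_T}{\|\beta_A^*\|\,\|r_T\|}\sim N(0,1).$$
Suppose that $\hat\beta^S$ vanishes on $A$. Then $r=R_T(Y)$, while $r_T=R_T(Y-x)$.

The fit $y-R_T(y)$ lies in the range of $P_T$ and depends only on $P_Ty$. By (F3), the fits for $Y$ and $Y-x$ differ by a vector in that range of norm at most $\|P_Tx\|$. Thus
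$$x^\top r\ge x^\top r_T+\|x\|^2-\|P_Tx\|^2\ge x^\top r_T+(1-\delta)n\|\beta_A^*\|^2,$$
where the last step uses (11). With $w=X^\top r/n$, the Cauchy–Schwarz inequality and (12) give
$$\|w_A\|\ge(1-\delta)\|\beta_A^*\|-\nu|\zeta_A|. \tag{13}$$

By (F2), with high probability $|\zeta_{A_j}|\le\sqrt{2\log s}$ for every active group, and $|\zeta_{\{i\}}|\le\sqrt{2\log(ss_0)}$ for every $i\in S$.

If $\hat\beta^S$ vanished on $A_j$, then (13) would give $\|w_{A_j}\|>\nu\sqrt{f(|A_j|)}$, contradicting (8). So $\hat\beta^S_{G_j}\ne0$ for every active group.

If $\hat\beta_i^S=0$ for some $i\in S\cap G_j$, then (13) gives $|w_i|>\lambda$. Replacing $w_i$ by zero moves $w_{S\cap G_j}$ into the interior of $D$ without changing its inner product with $\hat\beta^S_{G_j}$. A nonzero linear function cannot attain its maximum at an interior point. Hence $\operatorname{supp}(\hat\beta^S)=S$.

**Step 3 (No inactive coordinate enters).** We have $w=vg$, with $v\le c\nu$ by (12). The active groups contain at most $sd$ inactive coordinates. By (F2), with high probability all of them satisfy $|w_i|\le\nu\ell_e=\lambda$. Such coordinates contribute nothing to the constraint defining $D$. Thus $w_{G_j}\in\partial\Omega(\hat\beta^S_{G_j})$ for every active group.

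By Lemma 2 and a union bound, with high probability $c\nu g_{G_j}\in D$ for every inactive group. Since $D$ is convex and contains zero, also $w_{G_j}\in D=\partial\Omega(0)$.

So $w\in\partial h(\hat\beta^S)$, and $\hat\beta^S$ is a global minimizer. By (10) it is almost surely unique. All the probability bounds are uniform in $\beta^*$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

For the theorem, define $\eta$ and $\nu$ by
$$(1+\eta)^3=1+\varepsilon,\qquad \frac{\sigma^2}{\nu^2}=\frac n{1+\eta}-sf(s_0).$$
The assumption on $n$ gives $\sigma^2/\nu^2\ge(1+\eta)^2n_{\rm sig}$, that is, $a\ge(1+\eta)\nu\kappa$. Since $f(1)=\ell_g^2$, Proposition 2.1 applies with each $A_j$ a single active coordinate.

For the corollary, take $\eta=1/3$. The sample size condition of Proposition 2.1 holds because $\frac43(n/2+n/4)=n$. Every nonzero coefficient has magnitude at least $\frac83\nu\ell_e\ge\frac43\nu\kappa_e$.

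Take $A_j=S\cap G_j$ and $t=|A_j|$. Then
$$\|\beta^*_{A_j}\|\ge\tfrac83\nu\max(\ell_g,\sqrt t\,\ell_e)\ge\tfrac43\nu(\ell_g+\sqrt t\,\ell_e)\ge\tfrac43\nu\big\{\sqrt{f(t)}+\sqrt{2\log s}\big\}.\qquad ∎$$

## Appendix B. Proof of the lower bounds

### B.1 A prior and a basic inequality

Let $B>a$, and write $s=s_1+s_2+s_3$ with $s_2,s_3\ge s/\log s$. If $s_0=1$, require $s_1=0$. Draw $\beta^*$, independently of $(X,\xi)$, uniformly from the vectors with the following active groups.

- There are $s_1$ *flat* groups. In each, the first $s_0$ entries equal $B$.
- There are $s_2$ *peaked* groups. Each has one *leading* entry equal to $B$. In addition, $s_2(s_0-1)$ *small* entries equal to $a$ lie anywhere among the other $s_2(d-1)$ positions of these groups.
- There are $s_3$ *singleton* groups. Each has one entry equal to $a$.

All other entries vanish, so $\beta^*\in\Theta_e(s,s_0,a)$. In this appendix, $\mathbf P$ includes the draw of $\beta^*$. We say that a statement holds *on recovery* if the probability that $\mathcal R_h$ occurs and the statement fails tends to zero, uniformly in $h$ and $B$.

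In addition to (9), put $g_0=\xi^\top r/\|r\|$. Applying (F1) to the matrix $[X_S,\xi]$ shows that, with high probability,
$$\|g_S\|^2+g_0^2\le(\sqrt n+3\sqrt{ss_0})^2. \tag{14}$$
We bound both terms on the left from below. We also use the crude bounds
$$\|g\|_\infty\le\|X\|\le2\sqrt{np}, \tag{15}$$
which hold with high probability.

### B.2 The contribution of the active columns

Put $\tau=1/(4\sqrt{np})$. Call a leading entry $i\in G_j$ *dominant* if
$$\sum_{i'\in G_j\setminus\{i\}}|\hat\beta^S_{i'}|\le\tau|\hat\beta_i^S|.$$

**Lemma 3.** *Fix $\eta\in(0,1)$. The following hold on recovery.*

1. *At most a fraction $\eta$ of the small entries satisfy $|g_i|<(1-\eta)\ell_e$.*
2. *At most a fraction $\eta$ of the leading entries are dominant and satisfy $|g_i|<(1-\eta)\ell_g$.*

*Proof.* Label the nonzero entries by $l=1,\dots,|S|$, and let $\theta$ be the fixed vector of their values. The prior is generated by a uniformly random admissible placement $\pi$ of the labels in $[p]$. Let $Z$ have columns $Z_l=X_{\pi(l)}$. Then $Y=Z\theta+\sigma\xi$, and $(Z,\xi)$ is independent of $\pi$.

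**Step 1 (Comparing placements).** For any admissible placement $\pi'$, let $\iota_{\pi'}u\in\mathbb R^p$ have entry $u_l$ at position $\pi'(l)$ and zeros elsewhere. Define
$$V(\pi')=\inf_u\Big\{\frac1{2n}\|Y-Zu\|^2+h(\iota_{\pi'}u)\Big\}.$$
When $V(\pi')<\infty$, denote the unique minimizer by $u^{\pi'}$. For fixed $\pi'$, these objects depend only on $(Z,\xi)$.

On $\mathcal R_h$ we have $\hat\beta^S=\iota_\pi u^\pi$ and $vg\in\partial h(\hat\beta^S)$. Convexity of $h$ and of the quadratic loss gives
$$h(\iota_{\pi'}u^{\pi'})\ge h(\hat\beta^S)+v\sum_l\big(u_l^{\pi'}g_{\pi'(l)}-u_l^\pi g_{\pi(l)}\big),$$
$$\frac1{2n}\|Y-Zu^{\pi'}\|^2\ge\frac1{2n}\|r\|^2-v\sum_l(u_l^{\pi'}-u_l^\pi)g_{\pi(l)}.$$
Adding these inequalities shows that, on $\mathcal R_h$,
$$V(\pi')\le V(\pi)\quad\Longrightarrow\quad\sum_lu_l^{\pi'}\big(g_{\pi'(l)}-g_{\pi(l)}\big)\le0. \tag{16}$$

**Step 2 (Many placements have no larger value).** Fix a small or leading label $l$, and partition the placements into classes as follows.

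- If $l$ is small, two placements are equivalent when they agree on all other labels. Each class has $s_2(d-s_0)+1$ members.
- If $l$ is leading, two placements are equivalent when one is obtained from the other by cyclically shifting the contents of the group of $l$, and then either leaving them there or moving them to an inactive group. Each class has $(m-s+1)d$ members.

In both cases, different members of a class put $l$ in different positions.

Call $\pi'$ *regular* if $V(\pi')<\infty$ and $u_l^{\pi'}\ne0$. If $l$ is leading, require also that $\sum_{l'}|u^{\pi'}_{l'}|\le\tau|u_l^{\pi'}|$, where the sum is over the other labels in its group. On $\mathcal R_h$, the true placement is regular whenever $l$ is small or dominant.

Condition on $(Z,\xi)$ and on the class $\mathcal C$ of $\pi$. Then $\pi$ is uniform on $\mathcal C$. List the regular members of $\mathcal C$ in increasing order of $V$, breaking ties by a fixed rule. The probability that $\pi$ appears among the first $|\mathcal C|/\log s$ is at most $1/\log s$.

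Suppose that $\pi$ is regular and appears later. If $l$ is leading, discard the at most $d\le|\mathcal C|/s$ members that keep $l$ in its present group. For large $s$, there remain at least $|\mathcal C|/(2\log s)$ regular placements $\pi'$ with
$$V(\pi')\le V(\pi),\qquad \pi'(l)\notin S.$$

**Step 3 (Using the independent columns).** These placements and the signs of $u_l^{\pi'}$ are determined by $(Z,\xi,\pi)$. Given this triple, the variables $\operatorname{sgn}(u_l^{\pi'})g_{\pi'(l)}$ are independent standard normals.

Let $\ell=\ell_e$ for a small label and $\ell=\ell_g$ for a leading label. Then $2\log\{|\mathcal C|/(2\log s)\}\sim\ell^2$. By (F2), one of these variables exceeds $(1-\eta/2)\ell$ with high probability.

Only the moved labels contribute to the sum in (16). Dividing by $|u_l^{\pi'}|$ and using regularity and (15), we get
$$|g_{\pi(l)}|\ge\operatorname{sgn}(u_l^{\pi'})g_{\pi'(l)}-2\tau\|g\|_\infty\ge(1-\eta/2)\ell-1.$$
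Consequently,
$$\mathbf P\big(\mathcal R_h,\ \pi\text{ regular},\ |g_{\pi(l)}|<(1-\eta)\ell\big)\to0$$
uniformly in $l$, $h$ and $B$. Markov's inequality, applied to the fraction of such labels of each kind, proves the lemma. ∎

To use the second part of Lemma 3, we need the leading entries to be dominant. This follows because a successful convex estimator cannot have an error that grows with $B$.

**Lemma 4.** *Let $s_0\ge2$. There is a finite deterministic $R$, depending on the problem parameters but not on $B$ or $h$, such that $\|\hat\beta^S-\beta^*\|\le R$ on recovery.*

*Proof.* Write $\beta^*=\beta^0+a\mathbf 1_T$, where $T$ is the set of small entries. Let $W$ be the set of non-leading positions in the peaked groups. Given $(X,\xi,\beta^0)$, the set $T$ is uniform among subsets of $W$ of its size. Both $|T|$ and $|W\setminus T|$ tend to infinity.

Among the possible values of $T$, let $T_0$ be the first, in a fixed order, for which the unrestricted problem with response $X(\beta^0+a\mathbf 1_{T_0})+\sigma\xi$ has a minimizer with nonzero residual. If there is none, $\mathcal R_h$ fails. Otherwise call that residual $r^0$ and set
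$$g^0=X^\top r^0/\|r^0\|,\qquad E=\{i\in W:|g_i^0|\ge\ell_e/2\}.$$
The set $E$ is determined by $(X,\xi,\beta^0)$. Chebyshev's inequality for sampling without replacement gives
$$\frac{|E\cap T|}{|T|}-\frac{|E\setminus T|}{|W\setminus T|}\to0\quad\text{in probability}. \tag{17}$$

On $\mathcal R_h$, fact (F3) gives $\|r-r^0\|\le\|X\|a\sqrt{2ss_0}$. Put $R_0=12npa\sqrt{ss_0}$. If $\|r\|\ge R_0$, then (15) implies
$$\|g-g^0\|_\infty\le\frac{2\|X\|\,\|r-r^0\|}{\|r\|}\le1.$$

In that case, apart from an event of probability $o(1)$, the first fraction in (17) is at least $3/4$, by part 1 of Lemma 3 with $\eta=1/4$. The second is at most $1/4$, because $g_{W\setminus T}$ is standard normal and $\ell_e\to\infty$. This contradicts (17). Hence $\|r\|<R_0$ on recovery.

Finally,
$$\|\hat\beta^S-\beta^*\|\le\frac{\|r\|+\sigma\|\xi\|}{\sigma_{\min}(X_S)}.$$
Take $R$ to be a $(1-1/s)$-quantile of $(R_0+\sigma\|\xi\|)/\sigma_{\min}(X_S)$. The law of this variable involves neither $B$ nor $h$. ∎

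### B.3 The contribution of the noise

The next lemma is a truncated second moment bound of the kind used by Ingster [1997]. It is proved in Appendix C.

**Lemma 5.** *Fix $\eta\in(0,1)$. Let $M\to\infty$, $N\ge M$ and $\alpha\to0$, and suppose that*
$$|\mu|\le(1-\eta)\big(\sqrt{2\log N}+\sqrt{2\log M}\big).$$
*Let $Q_0$ be a standard Gaussian measure. Obtain $Q$ from it by choosing one of $N$ specified coordinates uniformly and giving that coordinate the law $N(\mu,1-\alpha^2)$. Then, eventually, for all such $\mu$ and all measurable sets $K$,*
$$Q_0(K)\le2M^{1-\eta}Q(K)+4N^{-\eta}.$$

**Lemma 6.** *Fix $\eta\in(0,1)$ and suppose that $\alpha=a/\sigma\to0$. Then $g_0^2\ge(1-\eta)^2n_{\rm sig}$ on recovery.*

*Proof.* We use two choices of a set $J\subseteq S^c$, of size $N$, and of an integer $M\le N$.

- Let $J$ consist of all positions in inactive groups, and put $M=s_3+1$. Then $\sqrt{2\log N}+\sqrt{2\log M}\sim\kappa_g$.
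- If $s_0\ge2$, let $J$ consist of the empty positions in peaked groups, and put $M=s_2(s_0-1)+1$. Then $\sqrt{2\log N}+\sqrt{2\log M}\sim\kappa_e$.

When $s_0=1$ we have $\kappa=\kappa_g$, so the first choice suffices.

For either choice, draw $i$ uniformly from $J$ and put $\beta^+=\beta^*+ae_i$. Consider the auxiliary experiment
$$Y=X\beta^++\sqrt{\sigma^2-a^2}\,\xi',$$
where $\xi'$ is an independent standard normal vector. The vector $\beta^+$ need not belong to $\Theta_e$.

Given $\beta^+$, there are exactly $M$ possible values of $\beta^*$. They are equally likely, they have different supports, and the data carry no further information about them. Thus, in the auxiliary experiment, the probability that $L_h$ has a unique minimizer with support $S=\operatorname{supp}(\beta^*)$ is at most $1/M$.

We can also write $Y=X_S\beta_S^*+\sigma\xi$, with $\xi=\alpha X_i+\sqrt{1-\alpha^2}\,\xi'$. So $(\beta^*,X_S,\xi)$ has the same law as in the original experiment, and given this triple, $i$ is still uniform on $J$. Given also $i$,
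$$X_i\sim N\big(\alpha\xi,(1-\alpha^2)I_n\big),$$
while the other inactive columns remain independent standard normal vectors.

The conditional law of $g_{S^c}$ is therefore the measure $Q$ of Lemma 5 with $\mu=\alpha g_0$. By Lemma 1,
$$\mathbf E\,Q(\operatorname{int}K)\le1/M.$$
Now use (10) and Lemma 5 with $\eta/2$ in place of $\eta$. In the original experiment,
$$\mathbf P\Big(\mathcal R_h,\ \alpha|g_0|\le(1-\eta/2)\big(\sqrt{2\log N}+\sqrt{2\log M}\big)\Big)\le2M^{-\eta/2}+4N^{-\eta/2}\to0.$$
The two choices together give $\alpha|g_0|\ge(1-\eta)\kappa$ on recovery. ∎

### B.4 Proof of Theorem 2

Take $s_1=0$, $s_3=\lceil s/\log s\rceil$ and $s_2=s-s_3$.

If $s_0=1$, every leading entry is dominant, and any $B>a$ will do. If $s_0\ge2$, take $R$ from Lemma 4 and choose $B$ so large that $d(a+R)\le\tau(B-R)$. Then every leading entry is dominant on recovery.

For any fixed $\eta\in(0,1)$, Lemma 3 gives, on recovery,
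$$\|g_S\|^2\ge(1-\eta)^3s_2\{\ell_g^2+(s_0-1)\ell_e^2\}\ge(1-\eta)^4n_{\rm cvx}.$$

By passing to subsequences, we may assume that $a/\sigma$ either tends to zero or is bounded away from zero. In the first case, Lemma 6 applies. In the second, $n_{\rm sig}=o(n_{\rm cvx})$ by (6). In both cases, on recovery,
$$\|g_S\|^2+g_0^2\ge(1-\eta)^5(n_{\rm cvx}+n_{\rm sig}).$$

By (6), (14) and the assumption on $n$, the left side is at most $(1-\varepsilon+o(1))(n_{\rm cvx}+n_{\rm sig})$ with high probability. Choose $\eta$ with $(1-\eta)^5>1-\varepsilon$. Then $\mathbf P(\mathcal R_h)\to0$ uniformly in $h$. The infimum over $\Theta_e$ is at most this average over the prior. ∎

### B.5 Proof of Theorem 3

If $s_0=1$, then $n_{\rm sg}=n_{\rm cvx}$ and Theorem 2 applies. Otherwise take $s_2=s_3=\lceil s/\log s\rceil$, so that $s_1\sim s$. Take $R$ from Lemma 4 and $B=s(a+R)$.

On $\mathcal R_h$, the optimality conditions for (3) give $v|g_i|\le\lambda$ at each inactive coordinate of an active group. There are at least $sd/2$ such coordinates. They also give $v|g_i|\le\lambda+\gamma$ at each of the at least $p/2$ inactive coordinates. By (F2), on recovery,
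$$\lambda\ge(1-\eta)v\ell_e,\qquad \lambda+\gamma\ge(1-\eta)v\ell_g.$$
Therefore
$$\sqrt{s_0}\,\lambda+\gamma=(\sqrt{s_0}-1)\lambda+(\lambda+\gamma)\ge(1-\eta)v\sqrt{f_{\rm sg}(s_0)}.$$

On recovery, each active coordinate $i$ of a flat group $G_j$ has $\hat\beta_i^S\in[B-R,B+R]$. Since $R/B\to0$,
$$vg_i=\lambda+\gamma\frac{\hat\beta_i^S}{\|\hat\beta^S_{G_j}\|}\ge(1-\eta)\Big(\lambda+\frac\gamma{\sqrt{s_0}}\Big).$$
Summing over the flat groups gives
$$\|g_S\|^2\ge(1-\eta)^4s_1f_{\rm sg}(s_0)\ge(1-\eta)^5n_{\rm sg}.$$

The two cases for $a/\sigma$ in Appendix B.4 now yield $\|g_S\|^2+g_0^2\ge(1-\eta)^6(n_{\rm sg}+n_{\rm sig})$ on recovery. For small $\eta$ this is incompatible with (14). Hence $\mathbf P(\mathcal R_h)\to0$ uniformly in $\lambda$ and $\gamma$. ∎

## Appendix C. Auxiliary lemmas

**Proof of Lemma 1.** If $\operatorname{supp}(\hat\beta^S)\ne S$, set $K=\emptyset$. Otherwise set
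$$K=\{z\in\mathbb R^{S^c}:\ v\,(g_S,z)\in\partial h(\hat\beta^S)\}.$$
This set is convex and is determined by $(X_S,Y)$. A global minimizer with support $S$ must equal $\hat\beta^S$. That vector is a global minimizer exactly when $vg\in\partial h(\hat\beta^S)$, which proves the first claim.

If $g_{S^c}\in\operatorname{int}K$, then $vg+(0,z)\in\partial h(\hat\beta^S)$ for every sufficiently small $z\in\mathbb R^{S^c}$. Adding the subgradient inequalities for $h$ and for the loss gives
$$L_h(\beta)\ge L_h(\hat\beta^S)+\langle z,\beta_{S^c}\rangle\qquad\text{for all }\beta.$$
Every minimizer therefore vanishes outside $S$, and so equals $\hat\beta^S$. ∎

**Proof of Lemma 2.** First, $D_{\rm rh}\subseteq D_{\rm sg}$ under (7). Indeed, for $x\in D_{\rm rh}$ and $y_i=(|x_i|-\lambda)_+$,
$$(\|y\|+\lambda)^2\le\|y\|^2+2\lambda\|y\|_1+\lambda^2\le\gamma_{\rm rh}^2+\lambda^2=\nu^2\ell_g^2,$$
so $\|y\|\le\gamma_{\rm sg}$. It suffices to treat $D_{\rm rh}$.

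Put $U=\sum_i(c^2z_i^2-\ell_e^2)_+$. The event in question is $\{U>2\log(m/s)\}$. Since $e^{t_+}\le1+e^t$ and $\mathbf Ee^{cz_i^2/2}=(1-c)^{-1/2}$,
$$\mathbf Ee^{U/(2c)}-1\le\big\{1+(1-c)^{-1/2}(sd)^{-1/c}\big\}^d-1=O\big(d(sd)^{-1/c}\big).$$
On that event, $e^{U/(2c)}-1\ge m/s-1\ge m/(2s)$. Markov's inequality gives
$$m\,\mathbf P\big(U>2\log(m/s)\big)=O\big((sd)^{1-1/c}\big)\to0.\qquad ∎$$

**Proof of Lemma 5.** By symmetry, assume $\mu\ge0$. We may also assume $\alpha^2\le1/2$. Put
$$x=\min\{\mu,(1-\eta)\sqrt{2\log N}\},\qquad y=\mu-x\le(1-\eta)\sqrt{2\log M},\qquad I=[x-1,x].$$
The probability $q$ of $I$ under $N(\mu,1-\alpha^2)$ eventually satisfies
$$q\ge\frac1{\sqrt{2\pi}}\exp\Big\{-\frac{(y+1)^2}{2(1-\alpha^2)}\Big\}\ge M^{-(1-\eta)}.$$

Let $\varphi$ be the density of $N(\mu,1-\alpha^2)$ with respect to $N(0,1)$. On $I$, the Lebesgue density of the former law varies by a factor at most $e^{2y+1}$, so it is at most $qe^{2y+1}$. The standard normal density on $I$ is at least $(2\pi)^{-1/2}e^{-(x^2+1)/2}$. Since $M\le N$, eventually
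$$\sup_I\varphi\le Cq\,e^{2y+x^2/2}\le qN^{1-\eta}.$$

Now $dQ/dQ_0\ge U:=N^{-1}\sum_i\varphi(z_i)\mathbf 1(z_i\in I)$, where the sum runs over the $N$ specified coordinates. Under $Q_0$, the variable $U$ has mean $q$ and variance at most $q^2N^{-\eta}$. By Chebyshev's inequality, $Q_0(U<q/2)\le4N^{-\eta}$. Consequently
$$Q(K)\ge\frac q2\{Q_0(K)-4N^{-\eta}\},$$
and the lower bound on $q$ completes the proof. ∎
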